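\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\bits}{\mathsf{C}}
\newcommand{\ups}{\mathsf{U}}
\newcommand{\slots}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{A Square-Root Law for Uploads and Bits in Distributed Nonconvex Learning with a Max-Norm Stopping Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
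A worker can save communication by skipping an upload or by sparsifying it. We ask how far the two savings can be combined. There are $M$ workers with $L$-smooth nonconvex losses in dimension $d$, and the initial gap is $\Delta$. The goal is a point at which every coordinate of the gradient, or of the KKT residual, is at most $\eps$ in magnitude. Put $T=L\Delta/\eps^2$. We give a method that takes $O(T)$ iterations. Apart from a start-up cost and logarithmic factors, it averages $\sqrt M$ uploads and $\sqrt{Md}$ bits per iteration, summed over all workers.

We prove matching lower bounds for arbitrary randomized protocols of polynomial length, with unlimited local computation, free broadcast and free silence. With uploads of at most $b$ bits, the optimal number of uploads is $\widetilde\Theta(\sqrt M\,T\max\{1,\sqrt d/b\})$. This holds when $\sqrt{Md}\le T\le\sqrt M d$, both $M$ and $d$ are at least polylogarithmic, and gradients may have norm $\eps\sqrt{Md}$. It applies to nonnegativity-constrained problems, and to unconstrained problems with $M\ge d$. For unconstrained problems with gradient norms at most $B$, the optimal total is $\widetilde\Theta(BL\Delta/\eps^3)$ bits when $M,d\ge B/\eps\gg1$ and $B/\eps\le T\le B^2/\eps^2$. Unconstrained problems with few workers can be polynomially cheaper, and their exact bit complexity remains open.
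\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a model on data held by many machines leads to the problem
\begin{equation}\label{eq:problem}
\min_{\omega\in\Omega}\ F(\omega):=\frac1M\sum_{m=1}^M F_m(\omega),
\end{equation}
where worker $m$ holds the smooth, possibly nonconvex loss $F_m$. The domain $\Omega$ is either $\R^d$ or the orthant $\R^d_+$. In the parameter server architecture, one iteration of gradient descent costs $M$ uploads of $d$ numbers each.

Lazy aggregation attacks the factor $M$, and sparsification attacks the factor $d$. Deng, Li, Sun and Lu \cite{sasg} regard the two techniques as orthogonal and combine them in their SASG method. They state a convergence rate and measure the savings in experiments. This leaves a basic question open: \emph{do the two savings multiply in the worst case, and what is the best that any combination can achieve?}

We answer this for the stopping test suggested by greedy sparsification: stop when no coordinate of the gradient is large. For $\omega\in\Omega$ and $g\in\R^d$, define
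\[
\G_\omega(g)_i:=\begin{cases}\min\{g_i,0\},&\Omega=\R^d_+\text{ and }\omega_i=0,\\ g_i,&\text{otherwise.}\end{cases}
\]
We call $\omega$ \emph{$\eps$-stationary} if $\|\G_\omega(\nabla F(\omega))\|_\infty\le\eps$. On the orthant this is the KKT residual with exact complementarity. The test is weaker than the Euclidean test with the same $\eps$. Our lower bounds therefore apply to the Euclidean test as well, but our upper bounds do not.

Let $L$ be the Euclidean smoothness constant, $\Delta$ the initial gap and $B$ a bound on the local gradient norms. Throughout,
\[
T:=L\Delta/\eps^2\ge1,\qquad n:=\min\{Md,\ B^2/\eps^2\}.
\]

\smallskip\noindent\textbf{Contributions.}
As in \cite{sasg}, only communication from the workers to the server is charged.
\begin{itemize}
\item We give a single randomized rule that both skips and sparsifies. The resulting method takes $O(T)$ iterations, $\tO(M+\sqrt M\,T)$ uploads and $\tO(n+\sqrt n\,T)$ bits (Theorem~\ref{thm:upper}).
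\item Every protocol needs $\widetilde\Omega(\sqrt n\,T)$ bits when $n,d$ are large and $\sqrt n\le T\le\sqrt n\min\{\sqrt n,d\}$. This holds on the orthant for every $M\ge2$, and without constraints when $M\ge\sqrt n$ (Theorem~\ref{thm:bits}). Some condition on $M$ is necessary in the unconstrained case (Proposition~\ref{prop:few}).
\item On either domain, every protocol needs $\widetilde\Omega(\sqrt M\,T)$ uploads, even if its messages are polynomially longer than a gradient. Here we assume that $n=Md$, that $T\le\sqrt M d$, and that $M$ and $T/\sqrt M$ are at least polylogarithmic (Theorem~\ref{thm:uploads}).
\end{itemize}
Where both lower bounds apply, one method is nearly optimal in uploads and bits at once. Skipping saves a factor $\sqrt M$ and sparsifying saves a further factor $\sqrt d$. Uploads can be shortened to about $\sqrt d$ coordinates at no polynomial cost. Any further shortening is paid for by proportionally more uploads.

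\smallskip\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean and $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides polylogarithmic factors in $M,d,T,B/\eps$ and, for lower bounds, in the length of the protocol. Total variation distance is $\TV$, and information is measured in nats. Scalar functions act on vectors coordinatewise.

\section{Related work}

\subsection{Communication bit reduction}
Sparsification with memory and sampling by magnitude were analyzed in \cite{stich} and \cite{wangni}. For $d\ge\sqrt M$, MARINA \cite{marina} passes the Euclidean test after $O(Md+\sqrt M\,dT)$ transmitted coordinates. Sketches have been used to find large gradient coordinates \cite{ivkin}. Communication sublinear in $d$ is known for convex learning under norm constraints \cite{acharya}.

Our method is assembled from known ideas. Sampling by squared magnitude after removing small entries comes from matrix sparsification \cite{achlioptas,drineas}, and similar sampling is used for distributed heavy hitters \cite{huanghh}. Multiscale schedules appear in nested variance reduction \cite{snvrg} and in lazy updates for interior point methods \cite{cls}. The server uses the Gauss--Southwell rule \cite{nutini}.

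\subsection{Communication round reduction}
LAG \cite{lag} and LASG \cite{lasg} let a worker remain silent when its gradient has changed little. SASG \cite{sasg} and CLAG \cite{3pc} add compression. SPIDER \cite{spider} and PAGE \cite{page}, run by polling workers, use $O(M+\sqrt M\,T)$ dense uploads. Peng, Tang and Jia \cite{peng} recently showed that this count is optimal for incremental first-order oracles under individual smoothness and the Euclidean test. Theorem~\ref{thm:uploads} borrows their idea of spreading a weak bias over the components. Its workers are much stronger than such an oracle, since they know their entire losses and choose when and what to send.

\subsection{Communication lower bounds}
The nonconvex lower bounds in \cite{huang,tyurin} restrict the compressors and assume zero-respecting algorithms. The bounds in \cite{tl,ka} allow arbitrary messages. For convex losses they amount to about one vector per worker, up to a logarithm.

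Our constructions use chains of stages as in \cite{carmon}. The search problem in Lemma~\ref{lem:search} is a variant of hide-and-seek \cite{shamir}, and its proof follows the information method of \cite{bjks,bgmnw}. Lemma~\ref{lem:chase} is a noisy version of pointer chasing \cite{nw}. The communication cost of discrete local search was studied in \cite{bdn}. The main new construction is Lemma~\ref{lem:landscape}, in which many search problems reuse the same coordinates of one smooth function.

\section{Algorithm development}

\subsection{Motivation and challenges}
The $Md$ entries of the local gradients can be treated like the components of a finite sum. After $D$ steps of length $\eps/L$, each local gradient has moved by at most $D\eps$. We will estimate the average movement to accuracy $\eps$ in every coordinate from about $D^2$ entries in total. A fresh estimate costs about $n$ entries. Balancing the two costs gives epochs of length $\sqrt n$ and about $\sqrt n$ entries per iteration.

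There are two difficulties. The server needs an estimate at every iteration, and the iterates depend on earlier sampling errors. We use fresh randomness in each iteration, together with a dyadic schedule in which every estimate is a sum of only logarithmically many terms.

\subsection{DLSG method}
We call the method dyadic lazy sparse gradient (DLSG). Its parameters are
\[
N=\lfloor32T\rfloor+1,\qquad h=\lceil\tfrac12\log_2n\rceil,\qquad
\alpha=\frac{\eps}{32(h+1)},\qquad \Lambda=3\ln(20dN).
\]

\begin{definition}[Selection rule]\label{def:rule}
Suppose that worker $m$ holds $z_m\in\R^d$. It rounds each entry toward zero to a multiple $x_{m,i}$ of $\alpha$. It selects the entries independently, with probabilities
\[
p_{m,i}=\min\Big\{1,\ \frac{\Lambda x_{m,i}^2}{M\alpha^2}\Big\}.
\]
It uploads the selected pairs $(i,x_{m,i})$ and is silent if there are none. The server forms $\widehat z_i=\frac1M\sum_m x_{m,i}/p_{m,i}$, summing over the entries it received.
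\end{definition}

In Algorithm~\ref{alg}, $u_m^t$ is any vector with $\|u_m^t-\nabla F_m(\omega^t)\|\le\eps/16$, for example the gradient itself. For $t\ge1$, let $D(t)$ be the largest power of two dividing $t$. Table~\ref{tab} compares the resulting costs.

\begin{algorithm}[ht]
\caption{DLSG}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,N-1$}
\STATE The server broadcasts $\omega^t$, and each worker computes $u_m^t$.
\STATE If $2^h$ divides $t$, apply Definition~\ref{def:rule} to $z_m=u_m^t$ and set $g^t=\widehat z$.
\STATE Otherwise apply it to $z_m=u_m^t-u_m^{t-D(t)}$ and set $g^t=g^{t-D(t)}+\widehat z$.
\STATE The server sets $\omega=\omega^t$.
\WHILE{the distance traveled in this iteration is less than $\eps/(4L)$}
\STATE If $\|\G_\omega(g^t)\|_\infty\le\eps/2$, output $\omega$ and stop.
\STATE Choose $i$ maximizing $|\G_\omega(g^t)_i|$. Move $\omega_i$ in the direction $-\sgn g_i^t$ until it meets its constraint or the distance traveled is $\eps/(4L)$.
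\ENDWHILE
\STATE Set $\omega^{t+1}=\omega$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\caption{Total uplink cost when $n=Md$, omitting logarithms and start-up costs. The last row requires the conditions of Theorems~\ref{thm:bits} and~\ref{thm:uploads}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method&Uploads&Bits&Stopping test\\
\midrule
Gradient descent&$MT$&$MdT$&Euclidean\\
PAGE \cite{page}&$\sqrt M\,T$&$\sqrt M\,dT$&Euclidean\\
DLSG&$\sqrt M\,T$&$\sqrt{Md}\,T$&max norm\\
Lower bound&$\sqrt M\,T$&$\sqrt{Md}\,T$&max norm\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical analysis}

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{a1}
Each $F_m:\R^d\to\R$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Initial gap]\label{a2}
A known point $\omega^0\in\Omega$ satisfies $F(\omega^0)-\inf_\Omega F\le\Delta$.
\end{assumption}
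\begin{assumption}[Gradient boundedness]\label{a3}
For all $m$ and $\omega$, we have $\|\nabla F_m(\omega)\|\le B$, where $B\ge\eps$.
\end{assumption}

\begin{definition}[Protocol]
A protocol runs for $\slots$ time slots. In each slot the transcript so far designates one worker, who either stays silent or uploads a nonempty binary string. This action may be any function of the worker's input, the transcript and the random coins. The transcript is visible to everyone, and coins may be shared. The output is a function of the transcript and the coins. On every input there are at most $\ups$ uploads, containing at most $\bits$ bits in total.

A protocol \emph{solves} \eqref{eq:problem} if it outputs an $\eps$-stationary point with probability at least $2/3$ whenever Assumptions~\ref{a1}--\ref{a3} hold. The input of worker $m$ is the entire function $F_m$.
\end{definition}

Fix the coins. The inputs that produce a given transcript prefix form a product set over the workers. A transcript is determined by a list of at most $\bits$ pairs (slot, bit). Hence there are at most $e^{\mathcal H}$ transcripts, where
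\begin{equation}\label{eq:count}
\mathcal H:=\bits\ln(2\slots+1).
\end{equation}
This accounts for the information carried by silence and timing.

\subsection{Technical lemmas}
The first lemma describes the selection rule.

\begin{lemma}\label{lem:rule}
In Definition~\ref{def:rule}, $\|\widehat z-\frac1M\sum_mz_m\|_\infty\le2\alpha$ with probability at least $1-2de^{-3\Lambda/8}$. The expected number of uploaded entries is at most $\Lambda\alpha^{-2}\max_m\|z_m\|^2$.
\end{lemma}

The bit lower bound rests on a search problem. Call $g\in\R^{K\times q}$ \emph{admissible}, with \emph{spikes} $i_1,\dots,i_K\in[q]$, if for every $j\in[K]$
\[
g_{j,i_j}\in[3/4,5/4],\qquad |g_{j,i}|\le1/4\quad(i\ne i_j).
\]

\begin{lemma}\label{lem:search}
Let $M\ge2$ and $q\ge8$. Suppose that $\Gamma=2$, or that $\Gamma>2$ and $M\ge32\Gamma^2\ln(20Kq)$. Worker $m$ holds $g^{(m)}\in[-\Gamma,\Gamma]^{K\times q}$. If a protocol finds all the spikes with probability at least $2/3$ whenever $\frac1M\sum_mg^{(m)}$ is admissible, then $\mathcal H\ge cKq\Gamma^2$.
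\end{lemma}

The next lemma embeds this problem, with its $Kq$ entries, in only $q+O(K\log q)$ variables. Let $q=2^r$ and list $\{\pm1\}^r$ as $s_1,\dots,s_q$. The variables are $y\in\R^q$, and $v_j\in\R^r$, $w_j\in\R$ for $j\in[K]$. Let $\Omega_0$ be the whole space. Let $\Omega_+$ be the translated orthant $\{y\ge0,\ v\ge-5,\ w\ge-5\}$.

\begin{lemma}\label{lem:landscape}
Let $q=2^r\ge8$, $K\le q$, $\Gamma\ge2$ and $\delta=1/(12000r)$. For each of the two domains there are functions $f_g$, affine in $g\in\R^{K\times q}$, with the following properties.
\begin{enumerate}
\item If all entries of $g$ lie in $[-\Gamma,\Gamma]$, then $\nabla f_g$ is $\ell$-Lipschitz and has norm at most $\ell$. Here $\ell=C\Gamma\sqrt q$ for $\Omega_+$, and $\ell=C(\Gamma\sqrt q+q)$ for $\Omega_0$.
\item If $g$ is admissible, then $f_g(0)-\inf f_g\le CK$ on the domain.
\item If $g$ is admissible, every $\delta$-stationary point has $\sgn v_j=s_{i_j}$ for all $j$.
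\end{enumerate}
\end{lemma}

The upload lower bound uses a sequential problem.

\begin{definition}[Noisy pointer chasing]\label{def:chase}
Split the workers into two groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Assign tables $1,\dots,K-1$ to the groups alternately. Set $i_1=1$, and draw $i_2,\dots,i_K$ independently and uniformly from $[2^r]$.

Each worker $m$ in the group of table $j$ holds a vector $X_{m,j,i}\in\{\pm1\}^{r+1}$ for every cell $i\in[2^r]$. Given the path $(i_1,\dots,i_K)$, all signs are independent. The mean of $X_{m,j,i}$ is $\rho\cdot(1,s_{i_{j+1}})$ if $i=i_j$, and zero otherwise.
\end{definition}

\begin{lemma}\label{lem:chase}
There are absolute constants $c_0,C_0>0$ with the following property. Let $M,K\ge2$, $0<\gamma:=2\rho(r+1)\le c_0$ and $2^r\ge(MK\slots\bits)^{C_0}$. Every protocol that outputs $i_K$ with probability at least $1/2$ has $\ups\ge cK/\gamma^2$.
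\end{lemma}

\subsection{Main results}

\begin{theorem}[Upper bound]\label{thm:upper}
On either domain, Algorithm~\ref{alg} with suitable budgets solves \eqref{eq:problem} in at most $32T+1$ iterations, with
\[
\ups=\tO(M+\sqrt M\,T),\qquad \bits=\tO(n+\sqrt n\,T).
\]
\end{theorem}

\begin{theorem}[Bits]\label{thm:bits}
Let $M\ge2$, $\min\{n,d\}\ge C$ and $\sqrt n\le T\le\sqrt n\min\{\sqrt n,d\}$. Suppose that $\Omega=\R^d_+$, or that $\Omega=\R^d$ and $M\ge\sqrt n$. Every protocol that solves \eqref{eq:problem} satisfies
\[
\bits\ge\frac{c\sqrt n\,T}{\ln^9n\cdot\ln(2\slots+1)}.
\]
\end{theorem}

\begin{theorem}[Uploads]\label{thm:uploads}
Consider a protocol that solves \eqref{eq:problem} on either domain, and put $Z=Md\,\slots\bits$. If $B\ge\eps\sqrt{Md}$, $M\ge C\ln^5Z$ and $C\sqrt M\ln Z\le T\le\sqrt M d$, then
\[
\ups\ge\frac{c\sqrt M\,T}{\ln^6Z}.
\]
\end{theorem}

\begin{corollary}[The trade-off]\label{cor:curve}
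Fix $a\ge3$, and let $C_a$ be a sufficiently large constant depending on $a$. Suppose that
\[
\sqrt{Md}\le T\le\sqrt M d,\qquad \sqrt{Md}\le B/\eps\le(Md)^a,\qquad \min\{M,d\}\ge C_a\ln^5(Md).
\]
Suppose also that $\Omega=\R^d_+$ or $M\ge d$. Allow $(Md)^a$ slots and at most $b$ bits per upload, where $1\le b\le(Md)^a$. The least number of uploads needed to solve \eqref{eq:problem} is
\[
\widetilde\Theta\Big(\sqrt M\,T\,\max\Big\{1,\frac{\sqrt d}{b}\Big\}\Big).
\]
\end{corollary}

\begin{corollary}[Bounded gradients]\label{cor:free}
Let $\Omega=\R^d$, $\min\{M,d\}\ge B/\eps\ge C$ and $B/\eps\le T\le B^2/\eps^2$. For protocols with polynomially many slots, the optimal total number of bits is $\widetilde\Theta(BL\Delta/\eps^3)$.
\end{corollary}

The unconstrained case of Theorem~\ref{thm:bits} would be false without a condition on $M$. The following bound is below $\sqrt{Md}\,T$ when $T\ge\sqrt{Md}$ and $M$ is polynomially smaller than $d^{1/3}$.

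\begin{proposition}\label{prop:few}
For $\Omega=\R^d$, some protocol solves \eqref{eq:problem} in $O(MT)$ slots with $\tO(Md^{2/3}+Md^{1/3}T)$ bits.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:upper} also covers unbiased stochastic gradients with variance $\sigma^2$, as in \cite{sasg}. By Chebyshev's inequality, mini-batches of size $\lceil CMN\sigma^2/\eps^2\rceil$ make all the $u_m^t$ accurate enough with probability $0.99$. The proof leaves room for this failure probability. We make no claim of optimal sample complexity.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rule}}
Rounding changes each coordinate of the average by at most $\alpha$. The estimate $\widehat z_i$ is unbiased for $\frac1M\sum_mx_{m,i}$, and only the terms with $0<p_{m,i}<1$ are random. For these terms $|x_{m,i}|\ge\alpha$, so
\[
\frac{|x_{m,i}|}{Mp_{m,i}}=\frac{\alpha^2}{\Lambda|x_{m,i}|}\le\frac\alpha\Lambda,
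\qquad
\frac{x_{m,i}^2}{M^2p_{m,i}}=\frac{\alpha^2}{M\Lambda}.
\]
Their total variance is at most $\alpha^2/\Lambda$. By Bernstein's inequality, a deviation larger than $\alpha$ has probability at most $2e^{-3\Lambda/8}$. A union bound over $i$ gives the first claim. Summing $p_{m,i}\le\Lambda z_{m,i}^2/(M\alpha^2)$ gives the second. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:search}}
\emph{The input distribution.} Draw $i_1,\dots,i_K$ independently and uniformly. Call position $(j,i)$ planted if $i=i_j$. Given the spikes, generate the data $X_{j,i}$ at different positions independently, as follows.

If $\Gamma>2$, put $\rho=1/\Gamma$. Worker $m$ receives the entry $\Gamma X_m$, where $X_1,\dots,X_M$ are independent signs. Their mean is $\rho$ at a planted position and $0$ elsewhere. By Hoeffding's inequality, the average is admissible with the drawn spikes, except with probability $2Kq\,e^{-M/(32\Gamma^2)}\le0.1$.

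If $\Gamma=2$, split the workers into groups of sizes $M_1=\lfloor M/2\rfloor$ and $M_2=\lceil M/2\rceil$, and treat each group as one party. Every position has an independent uniform selector $p\in\{1,2\}$. At a planted position, $(X_1,X_2)=(1,1)$. Elsewhere, $X_p$ is a uniform bit and the other bit is $0$. A worker in group $k$ receives $(M/M_k)(X_k-\frac14)/2\in[-2,2]$. The average is $3/4$ at planted positions and $\pm1/4$ elsewhere.

In both cases we can fix the coins so that the protocol finds all spikes with probability at least $1/2$. Let $\Pi$ be the transcript. Let $W$ consist of the spikes and all selectors.

Fix $j$ and condition on $W$ except for $i_j$. Let $P_i$ be the law of $\Pi$ when $i_j=i$. For $i'\ne i$, let $P_{ii'}$ be its law when both $(j,i)$ and $(j,i')$ are planted. We claim that
\begin{equation}\label{eq:one}
\E\,\TV(P_i,P_{ii'})^2\le C\Gamma^{-2}\,I(X_{j,i'};\Pi\mid W,\ i_j=i),
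\end{equation}
where the expectation is over the conditioning. Given $W$, the inputs of the parties are independent. They remain independent given $\Pi$, by the product structure of transcripts.

\emph{Proof of \eqref{eq:one} for $\Gamma>2$.} Let $X_m$ be the signs at position $(j,i')$, and put $a_m=\E[X_m\mid\Pi]$ under $P_i$. Then
\[
\frac{dP_{ii'}}{dP_i}=\E\Big[\prod_m(1+\rho X_m)\,\Big|\,\Pi\Big]=\prod_m(1+\rho a_m).
\]
For $m\ne m'$, we have $\E[a_ma_{m'}]=\E[X_mX_{m'}]=0$. Put $V=\rho^2\sum_m\E a_m^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\TV(P_i,P_{ii'})=\E\Big(1-\prod_m(1+\rho a_m)\Big)_+
\le\E\Big|\rho\sum_ma_m\Big|+V\le\sqrt V+V.
\]
As $\TV\le1$, this gives $\TV^2\le4V$. Pinsker's inequality and independence give $\sum_m\E a_m^2\le2\sum_mI(X_m;\Pi)\le2I(X_{j,i'};\Pi)$. This proves \eqref{eq:one}.

\emph{Proof of \eqref{eq:one} for $\Gamma=2$.} Fix $i_j=i$ and all the conditioning except the selector $p$ at $(j,i')$. Let $P^{xx'}$ be the law of $\Pi$ when the bits there are $(x,x')$. Put $t_1=\TV(P^{00},P^{10})$ and $t_2=\TV(P^{00},P^{01})$.

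The product structure gives $P^{00}P^{11}=P^{10}P^{01}$ pointwise. Since $(1-xx')_+\le(1-x)_++(1-x')_+$ for $x,x'\ge0$, we obtain $\TV(P^{00},P^{11})\le t_1+t_2$. Thus $\TV(P_i,P_{ii'})\le2(t_1+t_2)$ for either selector. By Pinsker's inequality, the information given selector $p$ is at least $t_p^2/2$. Averaging over $p$ proves \eqref{eq:one}.

\emph{Summation.} Let $\widehat\imath$ be the output for row $j$. Averaging over $i\ne i'$ and the conditioning,
\[
\E\,\TV(P_i,P_{i'})\ge\E\big[P_i(\widehat\imath=i)-P_{i'}(\widehat\imath=i)\big]\ge\frac12-\frac1{q-1}\ge\frac14.
\]
Since $P_{ii'}=P_{i'i}$, the triangle inequality gives $\E\,\TV(P_i,P_{ii'})\ge1/8$. By \eqref{eq:one}, $\sum_{i'}I(X_{j,i'};\Pi\mid W)\ge cq\Gamma^2$. The positions are independent given $W$, so \eqref{eq:count} gives
\[
\mathcal H\ge I(X;\Pi\mid W)\ge\sum_{j,i'}I(X_{j,i'};\Pi\mid W)\ge cKq\Gamma^2.
\]
\hfill$\square$

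\subsection{Proof of Lemma~\ref{lem:landscape}}
The vector $y$ is a workspace, $v_j$ records the answer for row $j$, and $w_j$ marks that row as finished. The first unfinished row uses the workspace to push $v_j$ toward its answer. A separate term lets $w_j$ rise only if that answer is correct.

\emph{Building blocks.} Fix the following smooth functions.
\begin{itemize}
\item An odd function $\chi$ with $0\le\chi'\le1$, $\chi(t)=t$ on $[-2,2]$, and $\chi(t)=3$ for $t\ge4$.
\item A nondecreasing function $\Psi$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.
\item A compactly supported radial function $\zeta:\R^q\to[0,1]$, equal to $1$ for $\|y\|\le10^4$, with $|\langle y,\nabla\zeta(y)\rangle|\le0.1$. A fixed, slowly decreasing function of $\ln\|y\|$ will do.
\end{itemize}

For $\lambda\ge1$, put $H_\lambda(t)=\frac12\sqrt{t^2+\lambda^{-2}}$. Then $|H_\lambda'|\le1/2$ and $0\le H_\lambda''\le\lambda/2$. Also $\sgn(t)H_\lambda'(t)\ge0.35$ for $|t|\ge1/\lambda$. Consequently,
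\begin{align}
|H_\lambda'(t)-\beta\chi'(t)|\le\tfrac1{20}\ \text{ and }\ |\beta|\le0.28&\quad\Longrightarrow\quad|t|<1/\lambda,\label{eq:off}\\
H_\lambda'(t)-\beta\chi'(t)\ge-\tfrac1{20}\ \text{ and }\ \beta\ge0.6&\quad\Longrightarrow\quad t>2.\label{eq:on}
\end{align}

For $v\in\R^r$ and $i\in[q]$, put
\[
S_i(v)=\sum_{a=1}^r(1-s_{i,a}v_a)_+^2,\qquad b_i(v)=(1-S_i(v))_+^2.
\]
The gradient of $b_i$ has norm at most $4$ and is $12$-Lipschitz. Both $b_i$ and $\nabla b_i$ vanish unless $\sgn v=s_i$. We have $b_i=1$ when $s_{i,a}v_a\ge1$ for all $a$. Moreover,
\[
s_{i,a}\,\partial_ab_i=4(1-S_i)_+(1-s_{i,a}v_a)_+\ge0.
\]
If $b_i\in[0.2,0.8]$, then $1-S_i\ge0.44$ and $S_i\ge0.1$. Hence
\begin{equation}\label{eq:ramp}
b_i(v)\in[0.2,0.8]\quad\Longrightarrow\quad\|\nabla b_i(v)\|_\infty\ge1/(2\sqrt r).
\end{equation}

\emph{The function.} Let $A$ be a sufficiently large absolute constant. Put $\kappa=1/(300r)$, so that $\delta=\kappa/40$, and put $\lambda=200A/\kappa$. Let $H=H_q$ for $\Omega_0$, and $H(t)=t/2$ for $\Omega_+$. Define
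\[
\theta_j=(1-\Psi(w_j))\prod_{k<j}\Psi(w_k),\qquad
\beta_i=\sum_j\theta_j\big(g_{j,i}+\kappa\langle s_i,\chi(v_j)\rangle\big),\qquad
\mu_j=\sum_ig_{j,i}b_i(v_j),
\]
and
\begin{equation}\label{eq:f}
f_g=\sum_{i=1}^q\big[H(y_i)-\zeta(y)\beta_i\chi(y_i)\big]
+\sum_{j=1}^K\Big[A\big(H_\lambda(w_j)-\mu_j\chi(w_j)\big)+\kappa\sum_{a=1}^rH_1(v_{j,a})\Big].
\end{equation}
This is affine in $g$. Note that $\theta_j\ge0$ and $\sum_j\theta_j\le1$.

\emph{Property 1.} Dots will denote derivatives along a unit vector $\xi$ in the variables $w$. Write $\psi_j=\Psi(w_j)$ and $p_{kl}=\prod_{k<j<l}\psi_j$. The function $1-\Psi$ is nonnegative and has bounded second derivative, so $\Psi'^2\le C(1-\Psi)$. Also $\sum_{l>k}p_{kl}(1-\psi_l)\le1$ by telescoping. The Cauchy--Schwarz inequality therefore gives $\sum_{l>k}p_{kl}|\dot\psi_l|\le C$ for every $k\ge0$.

The $\theta_j$ are multilinear in the $\psi_k$, and
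\[
\sum_j\Big|\frac{\partial\theta_j}{\partial\psi_k}\Big|\le2p_{0k},\qquad
\sum_j\Big|\frac{\partial^2\theta_j}{\partial\psi_k\partial\psi_l}\Big|\le2p_{0k}p_{kl}\quad(k<l).
\]
Together with $|\ddot\psi_k|\le C\xi_k^2$, these bounds give $\sum_j(|\dot\theta_j|+|\ddot\theta_j|)\le C$.

The coupling in the first sum of \eqref{eq:f} is $-\sum_j\theta_jY_j$, where
\[
Y_j=\zeta(y)\sum_i\chi(y_i)\big(g_{j,i}+\kappa\langle s_i,\chi(v_j)\rangle\big).
\]
On the support of $\zeta$ we have $\|\chi(y)\|\le C$. Row $j$ of $g$ has norm at most $\Gamma\sqrt q$, and the matrix with rows $s_i$ has operator norm at most $\sqrt{qr}$. So $Y_j$, its gradient and its Hessian have norm at most $C\Gamma\sqrt q$. By the bounds on $\theta$, the same is true of $\sum_j\theta_jY_j$.

The second sum in \eqref{eq:f} separates into $K$ blocks. Each block has gradient norm at most $C\Gamma$ and smoothness constant at most $C(\Gamma+r)$. Finally, $\sum_iH(y_i)$ has gradient norm at most $\sqrt q$. Its smoothness constant is at most $q/2$ for $\Omega_0$ and is $0$ for $\Omega_+$. Since $K\le q$ and $r\le2\sqrt q$, Property 1 follows.

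\emph{Property 2.} From now on $g$ is admissible. Since $3\kappa r=0.01$,
\[
|\beta_i|\le0.26+\sum_{j:\,i_j=i}\theta_j\le1.26.
\]
Call $i$ exceptional if $|\beta_i|>0.28$. At any point there are at most $50$ exceptional indices. On the domain, $H(t)\ge\max\{H(0),|t|/2\}$ and $H(0)\le1/(2q)$. Hence $H(y_i)-H(0)-\zeta\beta_i\chi(y_i)$ is at least $-4$ for exceptional $i$, and at least $-1/(2q)$ otherwise. Each block of the second sum falls by at most $4A$ from its value at $0$. This proves Property 2.

\emph{Property 3.} Fix a $\delta$-stationary point. If a coordinate of $v$ or $w$ equals $-5$, the corresponding partial derivative is at most $-0.35\kappa<-\delta$, which is impossible. So all partial derivatives in $v$ and $w$ have magnitude at most $\delta$. Each partial derivative in $y_i$ is at least $-\delta$, and has magnitude at most $\delta$ if $y_i\ne0$.

\emph{Step 1: the workspace is small.} On the domain, $tH'(t)\ge0.35(|t|-1/q)$. Consider the derivative of $\zeta(y)\beta_i\chi(y_i)$ along the vector $y$. Its magnitude is at most $0.308|y_i|$ for a nonexceptional index, and at most $1.26\cdot4.3$ for an exceptional one. Thus
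\[
\delta\|y\|_1\ge\langle y,\nabla_yf_g\rangle\ge0.04\|y\|_1-276.
\]
It follows that $\|y\|_1<10^4$, so $\zeta=1$ near $y$. The derivative in $w_j$ of the first sum in \eqref{eq:f} is now bounded by an absolute constant that does not depend on $A$. For $A$ large enough,
\begin{equation}\label{eq:w}
|H_\lambda'(w_j)-\mu_j\chi'(w_j)|\le1/20\qquad\text{for all }j.
\end{equation}
If $|w_j|\ge1/\lambda$, then \eqref{eq:off} gives $|\mu_j|>0.28$. This forces $\sgn v_j=s_{i_j}$ and $\mu_j>0$, after which \eqref{eq:w} excludes $w_j\le-1/\lambda$. In summary,
\begin{equation}\label{eq:verified}
|w_j|\ge1/\lambda\quad\Longrightarrow\quad w_j>0\ \text{ and }\ \sgn v_j=s_{i_j}.
\end{equation}

\emph{Step 2: no $w_j$ lies in $[1/2,1]$.} Otherwise \eqref{eq:w} gives $\mu_j\in[0.3,0.55]$, so $b_{i_j}(v_j)\in[0.2,0.8]$. By \eqref{eq:ramp}, some partial derivative of $A\mu_j\chi(w_j)$ in $v_j$ has magnitude at least $3A/(16\sqrt r)$. All other terms contribute at most $\kappa(10^4+1/2)\le34/r$ to that derivative. For large $A$ this contradicts stationarity.

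\emph{Step 3: no $w_j$ is less than $1/2$.} Otherwise take the first such $j$. By Step 2, $\theta_j=1$ and all other $\theta_k$ vanish. Hence $\beta_{i_j}\ge0.74$, and $|\beta_i|\le0.26$ for $i\ne i_j$. It follows that
\[
y_{i_j}>2,\qquad |y_i|\le1/q\quad(i\ne i_j).
\]
On $\Omega_0$ this is \eqref{eq:off} and \eqref{eq:on}. On $\Omega_+$ the partial derivative is $\frac12-\beta_i\chi'(y_i)$, which forces $y_{i_j}>2$ and $y_i=0$ for the other indices.

Write $s=s_{i_j}$. Fix $a\in[r]$, and put $t=s_av_{j,a}$ and $\beta=\sum_i\chi(y_i)s_{i,a}s_a\ge1$. Then
\[
s_a\frac{\partial f_g}{\partial v_{j,a}}=\kappa\big[H_1'(t)-\beta\chi'(t)\big]-A\chi(w_j)\,s_a\,\partial_a\mu_j .
\]
If $|w_j|<1/\lambda$, the product $A\chi(w_j)s_a\partial_a\mu_j$ has magnitude at most $5A/\lambda=\kappa/40$. Otherwise it is nonnegative, by \eqref{eq:verified}. The left side is at least $-\kappa/40$, so $H_1'(t)-\beta\chi'(t)\ge-1/20$. By \eqref{eq:on}, $t>2$.

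This holds for every $a$, so $b_{i_j}(v_j)=1$ and $\mu_j\ge3/4$. Now \eqref{eq:w} and \eqref{eq:on} give $w_j>2$, a contradiction.

Thus every $w_j$ exceeds $1$, and \eqref{eq:verified} proves Property 3. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:chase}}
Fix the coins so that the success probability is still at least $1/2$. Let $c_1$ be a small absolute constant, and put
\[
\eta=c_1/(MK),\qquad W=\lfloor c_1/\gamma^2\rfloor .
\]
Take $c_0\le c_1$, so that $W\ge c_1/(2\gamma^2)$.

For $j\in[K]$, let $P_j$ be the joint law of the path and the data when tables $1,\dots,j-1$ are drawn as in Definition~\ref{def:chase} and the other tables are uniform. The true law is $P_K$. Under $P_j$, the indices $i_{j+1},\dots,i_K$ are independent of the data and of the earlier indices.

Given the path, passing from $P_j$ to $P_{j+1}$ multiplies the density of each worker $m$ in the group of table $j$ by
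\[
\phi_{m,j}=\prod_{a=0}^r\big(1+\rho\,\bar s_aX_{m,j,i_j,a}\big)\in[e^{-\gamma},e^\gamma],\qquad \bar s=(1,s_{i_{j+1}}).
\]

\emph{Touched cells.} For a transcript prefix $\pi$, let $\mathcal X_m(\pi)$ be the set of inputs of worker $m$ that are consistent with $\pi$. For $m$ in the group of table $j$, let $Q^\pi_{m,j}$ be the law of its input under $P_j$, given the path and $\pi$. This is its prior conditioned on $\mathcal X_m(\pi)$. Worker $m$ does not hold table $j-1$, so $Q^\pi_{m,j}$ depends on the path only through $i_1,\dots,i_{j-1}$.

For $j<K$, say that $\pi$ \emph{touches} $(j,i)$ if, for some such $m$ and some prefix $\pi'$ of $\pi$, the law of $X_{m,j,i}$ under $Q^{\pi'}_{m,j}$ is more than $\eta$ from uniform in total variation. Say that $\pi$ touches $(K,i)$ if $\pi$ is complete and the output is $i$. Let $\tau_j$ be the first slot after which $(j,i_j)$ is touched, or $\infty$ if there is none.

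Call a complete transcript regular if every $\mathcal X_m(\pi)$ has uniform measure at least $\eta e^{-\mathcal H-\gamma K}$. Under any $P_j$, each irregular transcript has probability at most $\eta e^{-\mathcal H}$. By \eqref{eq:count}, their total probability is at most $\eta$.

For a prefix of a regular transcript, the relative entropy of $Q^\pi_{m,j}$ with respect to the uniform law is at most $\mathcal H+3\gamma K+\ln(1/\eta)$. Relative entropy with respect to a product law is superadditive over the cells. By Pinsker's inequality, for each $j$ a regular transcript touches at most
\[
M\slots\,\big(\mathcal H+3\gamma K+\ln(1/\eta)\big)/\eta^2\le\eta\,2^r
\]
pairs $(j,i)$, provided $C_0$ is large enough.

For $k>j$, the index $i_k$ is independent of the transcript and of $i_1,\dots,i_{k-1}$ under $P_j$. Therefore
\begin{equation}\label{eq:untouched}
P_j(\tau_k<\infty)\le2\eta\qquad(k>j).
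\end{equation}
Given the path, we also have
\begin{equation}\label{eq:ratio}
\frac{P_{j+1}(\pi)}{P_j(\pi)}=\prod_m\E_{Q^\pi_{m,j}}[\phi_{m,j}].
\end{equation}
If $\pi$ does not touch $(j,i_j)$, each factor is within $\eta$ of $1$. This is because $\phi_{m,j}$ has mean $1$ under the uniform law and oscillation at most $1$.

\emph{The cost of one table.} Fix $j<K$. Let $\sigma_j$ be the slot of the $W$th upload after slot $\tau_j$, or the last slot if there is no such upload. Let $E_j$ be the event that $\tau_k>\sigma_j$ for all $k>j$. It is determined by the path and the transcript stopped at $\sigma_j$. By \eqref{eq:untouched}, $P_j(E_j)\ge1-2\eta K$.

We bound the relative entropy of $P_j$ with respect to $P_{j+1}$ for the path and this stopped transcript. A slot changes only one factor of \eqref{eq:ratio}. Hence at slot $\min\{\tau_j,\slots\}$ the ratio is at least $(1-\eta)^Me^{-\gamma}$. The transcript up to that slot contributes at most $2\eta M+\gamma$.

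In a later slot, let $p$ and $p'$ be the conditional laws of the next action under $P_j$ and $P_{j+1}$. Their ratio lies in $[e^{-2\gamma},e^{2\gamma}]$, so it is within $3\gamma$ of $1$. Let $u$ be the probability of an upload under $p$. The two probabilities of silence differ by at most $3\gamma\min\{u,1-u\}$. Thus
\[
\KL(p\,\|\,p')\le e^{2\gamma}\sum_x\frac{(p(x)-p'(x))^2}{p(x)}\le e^{2\gamma}(9\gamma^2u+9\gamma^2u)\le25\gamma^2u .
\]
The expected sum of $u$ over the slots in $(\tau_j,\sigma_j]$ is the expected number of uploads there, which is at most $W$. By the chain rule, the total relative entropy is at most $2\eta M+\gamma+25\gamma^2W\le28c_1$. For small $c_1$, Pinsker's inequality gives $P_{j+1}(E_j)\ge0.95$.

On $E_j$, the stopped transcript touches no pair $(k,i_k)$ with $k>j$. Applying \eqref{eq:ratio} to tables $j+1,\dots,K-1$ gives
\[
P_K(E_j)\ge(1-\eta)^{MK}P_{j+1}(E_j)\ge0.9 .
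\]

\emph{Summation.} By Markov's inequality, at least $(K-1)/2$ of the events $E_j$ occur with probability at least $0.8$. Also $\tau_K<\infty$ with probability at least $1/2$. Take an outcome with both properties.

Whenever $E_j$ occurs, we have $\sigma_j<\tau_K=\slots$, so the interval $(\tau_j,\sigma_j]$ contains $W$ uploads. By the definition of $E_j$, these intervals are disjoint. Hence $\ups\ge W(K-1)/2\ge cK/\gamma^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Correctness.} Apply Lemma~\ref{lem:rule} conditionally on the past in each iteration. With probability at least $0.9$, every estimate $\widehat z$ has error at most $2\alpha$. Each $g^t$ is a sum of at most $h+1$ estimates, whose targets telescope to $\frac1M\sum_mu_m^t$. Thus
\[
\|g^t-\nabla F(\omega^t)\|_\infty\le2\alpha(h+1)+\eps/16=\eps/8.
\]
The inner loop is finite, because a coordinate that meets its constraint is not chosen again in that iteration. Along its path, $\|g^t-\nabla F(\omega)\|_\infty\le3\eps/8$.

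The map $\G_\omega$ is nonexpansive in the max norm, so any output is $\eps$-stationary. While the server moves, $F$ decreases at rate at least $\eps/2-3\eps/8=\eps/8$. An iteration without output therefore lowers $F$ by at least $\eps^2/(32L)$. By Assumption~\ref{a2}, this cannot happen $N$ times.

\emph{Cost.} Put $\Lambda'=\Lambda\eps^2/\alpha^2=\tO(1)$. If $D(t)=2^\nu<2^h$, then $\|z_m\|\le2^\nu\eps/4+\eps/8\le2^\nu\eps$. Such an iteration sends at most $\Lambda'4^\nu$ entries in expectation, and there are at most $N/2^\nu$ of them.

If $2^h$ divides $t$, then $\|z_m\|\le2B$. The expected number of entries is then at most $\min\{Md,4\Lambda'B^2/\eps^2\}\le4\Lambda'n$. Since $\sqrt n\le2^h\le2\sqrt n$, the expected total is at most
\[
\Lambda'N2^h+4\Lambda'n\,(1+N/2^h)=\tO(n+\sqrt n\,T).
\]
Each entry takes $O(\log(dB/\alpha))$ bits.

An iteration has at most $M$ uploads, and no more uploads than entries. So the expected number of uploads is at most
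\[
\sum_{\nu<h}\frac N{2^\nu}\min\{M,\Lambda'4^\nu\}+M+\frac N{\sqrt n}\min\{M,4\Lambda'n\}\le M+6N\sqrt{\Lambda'M}.
\]
Set both budgets to ten times the bounds on their expectations. By Markov's inequality, the success probability remains at least $0.7$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bits}}
\emph{Scaling.} Suppose that the functions $f_m$ are $\ell$-smooth and that their average has gap at most $G$ at $0$. Define
\begin{equation}\label{eq:scale}
F_m(\omega)=\frac{\eps^2\ell}{\delta^2L}\,f_m\Big(\frac{\delta L}{\eps\ell}(\omega-\omega^0)\Big).
\end{equation}
These functions are $L$-smooth, and gradients are multiplied by $\eps/\delta$. Thus $\eps$-stationary points correspond to $\delta$-stationary points. Assumption~\ref{a2} holds if $G\ell/\delta^2\le T$. A translated orthant becomes $\R^d_+$ for a suitable $\omega^0$. The functions ignore any surplus coordinates.

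\emph{Parameters.} Put $q_0=\min\{d,\max\{\sqrt n,n/M\}\}$. Then $q_0$ is large, $q_0\le n$, $n/q_0\le M$ and $1\le T/\sqrt n\le q_0$. In the unconstrained case we also have $q_0\le\sqrt n$.

Let $c_2$ be a small absolute constant, and let $q=2^r$ be the largest power of two not exceeding $c_2q_0/\ln^4q_0$. Set
\[
\Gamma=\max\Big\{2,\sqrt{\frac n{100\,q_0\ln n}}\Big\},\qquad K=\Big\lceil\frac T{\sqrt n}\cdot\frac q{q_0}\Big\rceil .
\]
Then $q\ge8$, $K\le\min\{q,2T/\sqrt n\}$ and $q+K(r+1)\le q_0\le d$. If $\Gamma>2$, then $M\ge100\Gamma^2\ln n\ge32\Gamma^2\ln(20Kq)$. So Lemmas~\ref{lem:search} and~\ref{lem:landscape} apply.

We have $\Gamma\le2\sqrt{n/q_0}$ and $1/\delta\le C\ln q_0$. In both cases of the theorem, it follows that $\ell/\delta^2\le C\sqrt{c_2n}$. For small $c_2$, we therefore have $CK\ell/\delta^2\le T$ and $\eps\ell/\delta\le\eps\sqrt n\le B$.

\emph{Reduction.} Give worker $m$ the function $f_{g^{(m)}}$, scaled by \eqref{eq:scale}. Since $f_g$ is affine in $g$, the average is the scaled $f_{\bar g}$, where $\bar g=\frac1M\sum_mg^{(m)}$. If $\bar g$ is admissible, all three assumptions hold, and every $\eps$-stationary point reveals all spikes. Lemma~\ref{lem:search} gives
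\[
\bits\ln(2\slots+1)\ge cKq\Gamma^2\ge\frac{c\sqrt n\,T}{\ln n}\Big(\frac q{q_0}\Big)^2\ge\frac{c\sqrt n\,T}{\ln^9n}.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:uploads}}
For large absolute constants $C_1,C_2$, set
\[
r=\lceil C_1\ln Z\rceil,\qquad K=\Big\lfloor\frac T{r\sqrt M}\Big\rfloor,\qquad \rho=\frac{C_2r^{3/2}}{\sqrt M}.
\]
If the constant in the theorem is large enough, then $K\ge2$, $Kr\le d$, and the conditions of Lemma~\ref{lem:chase} hold.

Draw the data of Definition~\ref{def:chase}. If worker $m$ holds table $j$ and its group has size $M'$, put $g^{(m)}_{j,i}=MX_{m,j,i}/(\rho M')$. Otherwise put $g^{(m)}_{j,i}=0$. All entries have magnitude at most $3/\rho$. Using the building blocks of Lemma~\ref{lem:landscape}, define on $v_1,\dots,v_K\in\R^r$
\[
f_g=\sum_{j,a}H_1(v_{j,a})-\langle s_{i_1},\chi(v_1)\rangle
-\sum_{j<K}\sum_ib_i(v_j)\Big(3r\,g_{j,i,0}+\sum_{a=1}^rg_{j,i,a}\,\chi(v_{j+1,a})\Big).
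\]
In the constrained case the domain is $\{v\ge-5\}$. At a coordinate equal to $-5$, the partial derivative is at most $-0.35$. So every $1/40$-stationary point is interior.

Each block $v_j$ interacts only with its neighbors, and at most one $b_i(v_j)$ is nonzero. Hence $f_{g^{(m)}}$ is $\ell$-smooth with gradient norm at most $\ell\sqrt K$, where $\ell=Cr/\rho$.

Let $g^\circ$ be the mean of the average $\bar g$ given the path. Thus $g^\circ_{j,i}=(1,s_{i_{j+1}})$ for $i=i_j$, and $g^\circ_{j,i}=0$ otherwise. For large $C_2$, Hoeffding's inequality and a union bound over at most $K2^r(r+1)$ entries give $\|\bar g-g^\circ\|_\infty\le1/(1000r)$ with probability at least $0.9$. On this event, $f_{\bar g}$ has gap at most $CrK$ at $0$, and
\[
\|\nabla f_{\bar g}-\nabla f_{g^\circ}\|_\infty\le\frac{1+24r}{1000r}\le\frac1{40}.
\]

Consider a $1/40$-stationary point of $f_{\bar g}$. There $\|\nabla f_{g^\circ}\|_\infty\le1/20$. We show by induction that $b_{i_j}(v_j)=1$ for every $j$. Suppose that $j=1$, or that the claim holds for $j-1$. Write $s=s_{i_j}$ and $t=s_av_{j,a}$. Since $s_a\partial_ab_{i_j}\ge0$ and, for $j<K$, $3r+\langle s_{i_{j+1}},\chi(v_{j+1})\rangle\ge0$, we have
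\[
-\frac1{20}\le s_a\frac{\partial f_{g^\circ}}{\partial v_{j,a}}\le H_1'(t)-\chi'(t).
\]
By \eqref{eq:on}, $t>2$ for every $a$, which completes the induction. In particular, the point reveals $i_K$.

Apply \eqref{eq:scale} with $\delta=1/40$. Since $\ell\le C\sqrt M/C_2$, for large $C_2$ we have $CrK\ell/\delta^2\le T$ and $40\eps\ell\sqrt K\le\eps\sqrt{Md}\le B$. A protocol that solves \eqref{eq:problem} therefore finds $i_K$ with probability at least $0.6$. By Lemma~\ref{lem:chase},
\[
\ups\ge\frac{cK}{\rho^2r^2}\ge\frac{c\sqrt M\,T}{r^6}.
\]
\hfill$\square$

\subsection{Proof of Corollaries~\ref{cor:curve} and~\ref{cor:free}}
In Corollary~\ref{cor:curve} we have $n=Md$, and we may take $\bits\le b\,\ups$ and $\ups\le\slots$. Then $\ln Z=O(a\ln(Md))$, and Theorems~\ref{thm:bits} and~\ref{thm:uploads} give the two terms of the lower bound.

For the upper bound, encode each upload of Algorithm~\ref{alg} in a self-delimiting way and cut it into pieces of at most $b$ bits. By Theorem~\ref{thm:upper} and $T\ge\sqrt{Md}$, there are $\tO(\sqrt M\,T+\sqrt{Md}\,T/b)$ pieces. They fit within $(Md)^3$ slots.

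In Corollary~\ref{cor:free} we have $\sqrt n=B/\eps\le\min\{M,d\}$ and $\sqrt n\le T\le n$. Theorems~\ref{thm:upper} and~\ref{thm:bits} apply directly. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:few}}
We use two standard random linear maps with entries in $\{0,\pm1\}$. For a fixed $x\in\R^d$, each has failure probability at most $p$.
\begin{itemize}
\item The sketch of \cite{ams} has $O(\ln(1/p))$ rows and determines $\|x\|$ within a factor $2$.
\item CountSketch \cite{ccf} has $O((1+D^2/\alpha^2)\ln(d/p))$ rows and determines $x$ within $\alpha$ in the max norm, provided $\|x\|\le D$.
\end{itemize}
Take $p=c/T$, and draw fresh maps from the shared coins in each iteration.

Each worker obtains $u_m^t$ by rounding its gradient entries to multiples of $\eps/(16\sqrt d)$. A sketch entry then takes $\tO(1)$ bits. By linearity, the server obtains exact sketches of $\bar u^t=\frac1M\sum_mu_m^t$ and of its differences.

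In each iteration the server first estimates $\|\bar u^t\|$. If the estimate exceeds $d^{1/3}\eps$, it collects all the $u_m^t$, takes the step $-\bar u^t/L$, and resets the counter $t$ to $0$. This lowers $F$ by at least $\|\bar u^t\|^2/(4L)\ge d^{2/3}\eps^2/(16L)$. There are at most $16T/d^{2/3}$ such steps, and they cost $\tO(Md^{1/3}T)$ bits in total.

Otherwise $\|\bar u^t\|\le2d^{1/3}\eps$. The server then performs an iteration of Algorithm~\ref{alg}, with $h=\lceil\frac13\log_2d\rceil$ and with CountSketch in place of Definition~\ref{def:rule}. The correctness argument of Theorem~\ref{thm:upper} is unchanged, and there are at most $32T+1$ such iterations.

An epoch consists of at most $2^h$ of these iterations. It costs $\tO\big(M(d^{2/3}+\sum_{\nu<h}2^{h-\nu}4^\nu)\big)=\tO(Md^{2/3})$ bits. Including the resets, there are $O(1+T/d^{1/3})$ epochs. A union bound over the $O(T)$ sketches completes the proof. \hfill$\square$

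\section{Conclusion}
Under the max-norm test, skipping and sparsifying can be combined so that their savings multiply. In the range of Corollary~\ref{cor:curve}, the cost per iteration falls from $M$ uploads of $d$ coordinates to about $\sqrt M$ uploads of $\sqrt d$ coordinates. No protocol of polynomial length improves the number of uploads or the number of bits by more than logarithmic factors. We have not optimized those factors or the constants, and we report no experiments. The main case left open is the unconstrained problem with $M<\sqrt n$, where Proposition~\ref{prop:few} shows that the bit complexity can follow a different law.

\end{document}
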